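# Convergence of bounded iterates of a nonmonotone multiobjective SQP method with a power-law penalty parameter on semialgebraic and analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a sequential quadratic programming method for constrained multiobjective optimization. A max-type nonmonotone line search is applied to each of the exact penalty functions $\rho_kf_i+v$, where $v$ measures constraint violation. Suppose that the data are real analytic, or semialgebraic with locally Lipschitz gradients, that the matrices of the subproblems are bounded and uniformly positive definite, and that $\rho_k=\rho_1k^{-\alpha}$ with $0\le\alpha\le1$. We prove that every bounded sequence of iterates has finite length and hence converges to a single point. The number of objectives is arbitrary, and neither convexity nor a constraint qualification is assumed. A feasible limit satisfies the approximate Karush–Kuhn–Tucker conditions. For $\alpha>0$, an infeasible limit is stationary for $v$. Two polynomial examples show that convergence can fail if the term $v$ depends on the objective, or if $\rho_k$ merely decreases monotonically to zero.

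**AMS subject classifications (2020):** 90C29, 90C55, 90C26, 03C64.

**Keywords:** SQP method, Nonmonotone line search, Vanishing penalty parameter, Łojasiewicz inequality, Whole-sequence convergence.

## 1 Introduction

In a multiobjective optimization problem (MOP), several conflicting functions are minimized together. Common descent methods [9] look for a direction that improves all of them, so no weights have to be fixed in advance. Sequential quadratic programming (SQP) versions for constrained problems appear in [2, 10]. The nonmonotone rule of Grippo, Lampariello, and Lucidi [11] was carried over to several objectives in [16], and nonmonotone searches on exact penalty functions were developed in [17, 18].

Rashidi and Khorram [17] apply the max-type rule to shifted penalty functions with a common, nonincreasing parameter $\rho_k$. Their analysis separates the case in which $\rho_k$ becomes constant from the degenerate case $\rho_k\to0$. Their convergence theorem concerns accumulation points and assumes a constraint qualification at every iterate. This leaves a basic question: does a method of this kind settle on one point, even when the constraints are degenerate and the penalty parameter never stops changing?

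For one fixed objective, such questions are answered by the Kurdyka–Łojasiewicz inequality [3, 13]. Bolte and Pauwels [4] proved convergence of single-objective exact penalty SQP methods under a qualification condition that makes the parameter eventually constant. Gradient systems with rapidly decaying perturbations are treated in [5, 12]. More recently, Xu, Li, and Pong [21] and Tao [20] obtained whole-sequence convergence for certain single-objective schemes with a changing penalty or smoothing parameter; see also the counterexamples in [19]. To our knowledge, no such result is available for nonconvex common descent with a vanishing, nonsummable penalty parameter.

Several objectives and a moving parameter together create a new obstruction. Pareto critical values typically fill a hypersurface. The iterates can rest on it while the change of parameter carries them along and supplies energy for later motion. In Example 1, steepest common descent for two quadratic functions $F_i+k^{-1}f_i$ on the plane oscillates forever. So there is no general convergence theorem for time-dependent polynomial objectives.

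We show that the penalty structure removes this obstruction. Our main result, Theorem 1, states that bounded iterates of a nonmonotone penalty SQP method have finite length. It holds for any number of objectives and any fixed memory, without a constraint qualification. It requires tame data with locally Lipschitz gradients, uniformly positive definite and bounded subproblem matrices, and a prescribed schedule such as $\rho_k=\rho_1k^{-\alpha}$, $0\le\alpha\le1$. Theorem 2 identifies the limit. Example 2 shows that an arbitrary monotone schedule is not enough.

The proof rests on the choice of the shifts in the penalty functions of [17]. We first prove that the differences $f_i(x_k)-f_j(x_k)$ converge, and take the shifts from their limits. We then follow the *smallest* shifted penalty function. The gaps between it and the others are nonnegative and tend to zero, so they decrease along suitable test curves. This gives a favorable sign to the one term that descent does not control. Two ingredients have antecedents. Bounding the speed of a tame moving set by means of definable curves goes back to Daniilidis and Drusvyatskiy [6]. Our analysis of decay exponents is inspired by Kurdyka, Mostowski, and Parusiński [14].

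Section 2 collects definitions and tools, and Section 3 describes the method. Section 4 contains the convergence analysis, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

We consider the problem

$$\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,r, \tag{1}$$

with continuously differentiable functions on $\mathbb R^n$. Since no constraint qualification is imposed, an equality may be written as two inequalities. Put $g_0\equiv0$ and

$$v(x)=\max_{0\le j\le r}g_j(x),\qquad \sigma_j(x)=v(x)-g_j(x)\ge0,\qquad \mathcal A(x)=\{j\ge1:\sigma_j(x)=0\}.$$

For $\rho>0$ and a shift $\ell\in\mathbb R^m$, the penalty functions are

$$\psi^i_\rho(x)=\rho\,(f_i(x)-\ell_i)+v(x),\qquad i=1,\dots,m. \tag{2}$$

In [17], $\ell_i$ is a lower bound for $f_i$. Here it is a free parameter of the analysis. Throughout, $\lambda=(\lambda_1,\dots,\lambda_m)$ and $\nu=(\nu_0,\dots,\nu_r)$ denote points of the unit simplices, and $a^\pm=\max\{\pm a,0\}$.

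**Definition 1.** Let $x^*\in\mathbb R^n$ and, for $\pi\ge0$, write

$$R(x,\lambda,\pi)=\sum_i\lambda_i\nabla f_i(x)+\sum_{j\in\mathcal A(x^*)}\pi_j\nabla g_j(x).$$

1. A feasible $x^*$ is *strongly critical* [2] if $R(x^*,\lambda,\pi)=0$ for some $\lambda,\pi$.
2. A feasible $x^*$ is an *approximate KKT point* (compare [1]) if $R(x^l,\lambda^l,\pi^l)\to0$ for some sequences with $x^l\to x^*$.
3. An infeasible $x^*$ is *stationary for $v$* if $0\in\operatorname{conv}\{\nabla g_j(x^*):j\in\mathcal A(x^*)\}$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x^*$ if some $d$ satisfies $\nabla g_j(x^*)^Td<0$ for all $j\in\mathcal A(x^*)$.

We measure criticality for the functions (2) by

$$\Delta(x,\rho)=\min_{\lambda,\nu}\Big\{\tfrac12\|\xi\|^2+\sum_j\nu_j\sigma_j(x)\Big\},\qquad \xi=\rho\sum_i\lambda_i\nabla f_i(x)+\sum_j\nu_j\nabla g_j(x). \tag{3}$$

Fix a polynomially bounded o-minimal structure on the real field that contains all real power functions. "Definable" refers to this structure. The main example is $\mathbb R_{\rm an}^{\mathbb R}$ [15], which contains all semialgebraic sets and all restrictions of real analytic functions to closed balls.

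A *definable curve* in a set $Y$ is a definable map $y:(0,s_0)\to Y$. Limits along a curve are taken as $s\downarrow0$, and we write

$$D=s\,\frac{d}{ds}.$$

We use the following known facts; see [7, 15] for the first two and [8] for the third.

**(O1)** Definable choice and $C^2$ cell decomposition hold. A definable function of $s$ is $C^2$, and constant or strictly monotone, for small $s$. If $\Gamma$ is a definable map on $Y$ and $\gamma\in\overline{\Gamma(Y)}$, then $\Gamma\to\gamma$ along some definable curve in $Y$.

**(O2)** If $F(s)$ is definable and not identically zero near $0$, then $F(s)\sim As^p$ for some $A\ne0$ and $p\in\mathbb R$, and $DF/F\to p$. Thus $DF=O(|F|)$ always, and $DF=o(1)$ if $F$ is bounded. It follows that a bounded definable $\theta(t)$ satisfies $t|\theta'(t)|+t^2|\theta''(t)|=O(t^{-\eta})$ as $t\to\infty$, for some $\eta>0$.

**(O3)** (Preparation theorem.) For a definable $F:\mathbb R^2\to\mathbb R$, the plane is a finite union of definable sets on each of which $F(t,s)=A(t)|s-\theta(t)|^pW(t,s)$. Here $p\in\mathbb R$, the functions $A,\theta,W$ are definable, and $\frac12\le W\le\frac32$.

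## 3 Description of the algorithm

As in [18], the direction minimizes a model of the penalty functions. Given $x_k$, $\rho_k$, and a symmetric positive definite matrix $B_k$, let $(d_k,z_k,\zeta_k)$ solve

$$\begin{aligned}\min_{d,z,\zeta}\quad&\rho_kz+\zeta+\tfrac12d^TB_kd\\ \text{s.t.}\quad&\nabla f_i(x_k)^Td\le z,&&i=1,\dots,m,\\&g_j(x_k)+\nabla g_j(x_k)^Td\le\zeta,&&j=0,\dots,r.\end{aligned} \tag{4}$$

Let $\Delta_k$ be $v(x_k)$ minus the optimal value. The multipliers of (4) have the form $(\rho_k\lambda^k,\nu^k)$, and the corresponding vector $\xi$ in (3) equals $-B_kd_k$. Quadratic programming duality gives

$$\Delta_k=\min_{\lambda,\nu}\Big\{\tfrac12\xi^TB_k^{-1}\xi+\sum_j\nu_j\sigma_j(x_k)\Big\}=\tfrac12d_k^TB_kd_k+\sum_j\nu^k_j\sigma_j(x_k). \tag{5}$$

### 3.1 Nonmonotone line search

Fix $\gamma\in(0,1)$ and an integer $N\ge0$, and let $0\le m(k)\le\min\{k-1,N\}$. A step length $\tau$ is acceptable if

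$$\psi^i_{\rho_k}(x_k+\tau d_k)\le\max_{0\le j\le m(k)}\psi^i_{\rho_k}(x_{k-j})-\gamma\tau\Delta_k,\qquad i=1,\dots,m. \tag{6}$$

Each objective has its own reference value, as in [17]. Unlike [17], we evaluate the past points with the current parameter. This needs no new function evaluations, and it makes (6) independent of the shift $\ell$.

### 3.2 VPSQP: An SQP algorithm with a varying penalty parameter

1. Choose $x_1\in\mathbb R^n$, $\gamma,\omega\in(0,1)$, $N\ge0$, and a positive sequence $\{\rho_k\}$. Set $k:=1$.
2. Choose $B_k$ and solve (4).
3. Let $\tau_k$ be the first number in $\{1,\omega,\omega^2,\dots\}$ that satisfies (6).
4. Set $x_{k+1}=x_k+\tau_kd_k$ and $k:=k+1$, and go to Step 2.

The algorithm continues when $d_k=0$, because the parameter may still change.

## 4 Convergence analysis

### 4.1 Assumptions

- **(A1)** The functions $f_i,g_j$ have locally Lipschitz gradients, and their restrictions to closed balls are definable.
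- **(A2)** The sequence $\{x_k\}$ is bounded, and the eigenvalues of the matrices $B_k$ lie in a compact subset of $(0,\infty)$.
- **(A3)** For large $k$, $\rho_k=\rho(k)$, where $\rho$ is positive, bounded, and definable. Moreover, $\sum_k\rho_k=\infty$.

By (O2), there are $\alpha\in[0,1]$ and $A,\delta>0$ such that

$$\rho(t)\sim At^{-\alpha},\qquad t|\rho'(t)|+t^2|\rho''(t)|=O(t^{-\delta}). \tag{7}$$

Below, $C,\kappa,\eta$ denote positive constants whose values may change from line to line.

**Remark 1.** The iterates are bounded if $\{\rho_k\}$ is nonincreasing, some $f_i$ is bounded below, and $v$ has bounded sublevel sets. Indeed, take $\ell_i=\inf f_i$, as in [17]. Then (6) gives $v(x_k)\le\psi^i_{\rho_k}(x_k)\le\psi^i_{\rho_1}(x_1)$ by induction.

### 4.2 Estimates for the iterates

Define

$$u(x,t)=\sqrt{\Delta(x,\rho(t))}+t^{-1-\delta},\qquad u_k=u(x_k,k).$$

**Lemma 1.** For all large $k$ and all $i$,

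$$\Delta_k\le Cu_k^2,\qquad\|d_k\|\le Cu_k,\qquad u_{k+1}\le Cu_k, \tag{8}$$

$$\psi^i_{\rho_k}(x_{k+1})\le\psi^i_{\rho_k}(x_k)+Cu_k^2, \tag{9}$$

$$\psi^i_{\rho_k}(x_{k+1})\le\max_{0\le j\le N}\psi^i_{\rho_k}(x_{k-j})-\kappa u_k^2+Ck^{-2-2\delta}. \tag{10}$$

*Proof.* By (3), (5), and (A2), the quantities $\Delta_k$ and $\Delta(x_k,\rho_k)$ agree up to constant factors, and $\|d_k\|^2\le C\Delta_k$. The vectors $d_k=-B_k^{-1}\xi$ are bounded, so all trial points lie in one ball. For $\tau\in[0,1]$, the constraints of (4) give

$$v(x_k+\tau d_k)\le(1-\tau)v(x_k)+\tau\zeta_k+C\tau^2\|d_k\|^2.$$

Since $\rho_kz_k+\zeta_k-v(x_k)\le-\Delta_k$, we obtain

$$\psi^i_{\rho_k}(x_k+\tau d_k)\le\psi^i_{\rho_k}(x_k)-\tau\Delta_k+C\tau^2\Delta_k.$$

This proves (9). It also shows that the line search terminates with $\tau_k\ge\kappa$, so (10) follows from (6).

To bound $u_{k+1}$, insert $(\lambda^k,\nu^k)$ in (3) at $(x_{k+1},\rho_{k+1})$. The resulting $\xi$ has norm at most $C\|d_k\|+C|\rho_{k+1}-\rho_k|\le Cu_k$. Complementarity in (4) gives

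$$\sum_j\nu_j^kg_j(x_{k+1})\ge(1-\tau_k)\sum_j\nu^k_jg_j(x_k)+\tau_k\zeta_k-C\|d_k\|^2.$$

Subtracting this from the bound for $v(x_{k+1})$ yields $\sum_j\nu_j^k\sigma_j(x_{k+1})\le C\Delta_k$. Hence $u_{k+1}\le Cu_k$. □

For a shift $\ell$, put

$$\varphi(x)=\min_i\,(f_i(x)-\ell_i),\qquad c_i(x)=f_i(x)-\ell_i-\varphi(x)\ge0,$$

$$\Psi(x,t)=\min_i\psi^i_{\rho(t)}(x)=\rho(t)\varphi(x)+v(x),\qquad q(x,t)=\rho'(t)\varphi(x).$$

We call the $c_i$ *gaps*. The next lemma reduces the $m$ nonmonotone tests to one scalar inequality.

**Lemma 2.** Let $L=2N+1$. For every shift $\ell$, there are numbers $e_k$ and a constant $C_1$ such that, for large $k$,

$$0\le e_k-\Psi(x_k,k)\le C_1u_k^2,\qquad e_{k+L}\le e_k+Lq(x_k,k)-\kappa u_k^2+Ck^{-2-\delta}. \tag{11}$$

*Proof.* Let

$$M_k(\rho)=\min_i\max_{0\le j\le N}\psi^i_\rho(x_{k+j}),\qquad E_k=k^{-1-\delta}u_k,$$

so that $k^{-2-2\delta}\le E_k\le u_k^2$. For $k\le l\le k+L+N$, (7) and (8) give

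$$u_l\le Cu_k,\qquad \|x_l-x_k\|\le Cu_k,\qquad |\rho_l-\rho_k|\le Ck^{-1-\delta}.$$

Hence, whenever (9) or (10) involves only points with these indices, its parameter can be replaced by $\rho_k$ at the cost of an error $CE_k$. From (9) we get

$$0\le M_k(\rho_k)-\Psi(x_k,k)\le Cu_k^2.$$

Let $R^i=\max_{0\le j\le N}\psi^i_{\rho_k}(x_{k+j})$. For $l=k+N,\dots,k+2N$ we have $u_{k+L}\le Cu_l$. Induction with (10) therefore gives, for some fixed $\kappa_0>0$,

$$\psi^i_{\rho_k}(x_{l+1})\le R^i-2\kappa_0u_{k+L}^2+CE_k.$$

These $N+1$ points fill a whole window, so (10) extends the bound to all $l\le k+3N$. Thus

$$M_{k+L}(\rho_k)\le M_k(\rho_k)-2\kappa_0u_{k+L}^2+CE_k.$$

Next let $i$ attain the minimum in $M_{k+L}(\rho_k)$, and let $i'$ satisfy $c_{i'}(x_k)=0$. Then $c_i(x_k)\le Cu_k$, since otherwise $\psi^i_{\rho_k}>\psi^{i'}_{\rho_k}$ at every point of that window. Consequently $f_i-\ell_i=\varphi(x_k)+O(u_k)$ on the window, and

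$$M_{k+L}(\rho_{k+L})\le M_{k+L}(\rho_k)+Lq(x_k,k)+CE_k+Ck^{-2-\delta}.$$

Set $e_k=M_k(\rho_k)+2\kappa_0u_k^2$. The last two displays and $CE_k\le\kappa_0u_k^2+C'k^{-2-2\delta}$ give (11). □

### 4.3 The geometry of the smallest penalty function

The following lemma obtains a power estimate in one variable $p$ while other variables are merely small. Only curves on which those variables are monotone in the right direction need to be tested.

**Lemma 3.** Let $p>0$, $G\ge0$, and $c=(c_1,\dots,c_l)\ge0$ be definable functions on a definable set $Y$. Call a definable curve *admissible* if $p(y(s))=s$ and each $c_j(y(s))$ is nondecreasing in $s$. Suppose that $G\to0$ along every admissible curve. Then there are $\varepsilon,\eta>0$ such that $G\le p^\eta$ wherever $p\le\varepsilon$ and $\|c\|_\infty\le\varepsilon$.

*Proof.* We may replace $G$ by $\min\{G,1\}$. Let $Y(s,\varepsilon)=\{p=s,\ \|c\|_\infty\le\varepsilon\}$. If for some $\varepsilon$ this set is empty for all small $s$, the claim is vacuous. Otherwise, for each $\varepsilon>0$ it is nonempty for all small $s$. Let $M(s,\varepsilon)$ be the supremum of $G$ on it, and choose definably a point $y(s,\varepsilon)\in Y(s,\varepsilon)$ with $G\ge M(s,\varepsilon)/2$.

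The limits $\bar c_j(\varepsilon)=\lim_{s\downarrow0}c_j(y(s,\varepsilon))$ lie in $[0,\varepsilon]$. So on some interval $(0,\varepsilon_1)$, each $\bar c_j$ is continuous and is either zero or strictly increasing. Fix $\varepsilon_0\in(0,\varepsilon_1)$ and consider

$$T=\{(s,\varepsilon):\ \varepsilon>\varepsilon_0,\ \ c_j(y(s,\varepsilon))\ge\bar c_j(\varepsilon_0)\text{ for all }j\}.$$

For each $\varepsilon\in(\varepsilon_0,\varepsilon_1)$, we have $(s,\varepsilon)\in T$ for small $s$. Letting first $s\downarrow0$ and then $\varepsilon\downarrow\varepsilon_0$, and using (O1), we find a definable curve in $T$ along which $s\to0$ and $c\to\bar c(\varepsilon_0)$. Parametrize it as $(s,\varepsilon(s))$.

Each $c_j$ tends to its limit from above, so $y(s,\varepsilon(s))$ is admissible for small $s$. Therefore

$$M(s,\varepsilon_0)\le M(s,\varepsilon(s))\le2G(y(s,\varepsilon(s)))\to0.$$

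By (O2), $M(s,\varepsilon_0)\le s^\eta$ for small $s$ and some $\eta>0$. □

**Definition 2.** A *system* is a definable set $Y$ with definable functions $t\ge1$, $e$, $q$, $u>0$, and finitely many (possibly no) pairs $c_i,\mu_i\ge0$. We require that $e$ is bounded and that the following hold.

- **(P1)** Along every definable curve in $Y$,
$$De-q\,Dt+\sum_i\mu_iDc_i=o(u).$$
- **(P2)** There is a finite nonempty set $\Theta$ of bounded definable functions of $t$ such that, for large $t$,
$$\operatorname{dist}(e,\Theta(t))\le C\Big(u+\sum_i\mu_ic_i\Big).$$

Let $K$ be a closed ball containing the iterates, and fix a shift $\ell$ and a large $t_0$. Let $Y_\ell$ be the set of tuples $(x,t,\lambda,\nu,w)$ such that $x\in K$, $t\ge t_0$, the pair $(\lambda,\nu)$ attains $\Delta(x,\rho(t))$, and $0\le w\le C_1u(x,t)^2$. On $Y_\ell$ define

$$e=\Psi(x,t)+w,\qquad\mu_i=\rho(t)\lambda_i,$$

and take $q,u,c_i$ as in Section 4.2.

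**Lemma 4.** The set $Y_\ell$ is a system. It remains a system if the pairs $(c_i,\mu_i)$ are dropped and $u$ is replaced by $u+\rho(t)$.

*Proof.* We have $\varphi=f_i-\ell_i-c_i$ for every $i$, and $v=g_j+\sigma_j$ for every $j$. Differentiate these identities along a curve and then average with the weights $\lambda$ and $\nu$. This gives

$$De-q\,Dt+\sum_i\mu_iDc_i=\xi^TDx+\sum_j\nu_jD\sigma_j+Dw. \tag{12}$$

Here $\|\xi\|\le\sqrt2\,u$ and $Dx=o(1)$. Since $\sum_j\nu_j\sigma_j\le u^2$, (O2) shows that the last two terms are $O(u^2)$. They are also $o(1)$, because $\sigma_j$ and $w$ are bounded. Their squares are thus $o(u^2)$, which proves (P1).

For (P2) it suffices to consider $w=0$, since $w\le Cu$. Write $Q=u+\sum_i\mu_ic_i\ge t^{-1-\delta}$. Let $S$ be the set of pairs $(t,s)$ for which some point with time $t$ and $w=0$ has $e=s$. For $(t,s)\in S$, choose definably such a point $y(t,s)$ at which $Q$ is at most twice its infimum over these points.

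Let $F(t,s)$ be any coordinate of $x$, any $c_i$, or any $\sigma_j$, evaluated at $y(t,s)$ and extended by zero. Take a cell decomposition compatible with $S$ and with the sets in (O3), such that on open cells each $F$ is $C^2$ and $\partial_s^2F$ has constant sign. For large $t$, the cells are graphs of functions of $t$ and bands between them. Let $\Theta$ consist of these functions and the centers $\theta$ in (O3).

Suppose that $2h=\operatorname{dist}(s,\Theta(t))>0$. Then $[s-h,s+h]$ lies in one band, and (O3) gives $|F(t,s\pm h)|\le C|F(t,s)|$. As $F(t,\cdot)$ is convex or concave there,

$$|\partial_sF(t,s)|\le h^{-1}\max_\pm|F(t,s\pm h)-F(t,s)|\le Ch^{-1}|F(t,s)|.$$

Identity (12), with $\partial_s$ in place of $D$ and with $t$ fixed, now yields

$$1\le Ch^{-1}\Big(\|\xi\|+\sum_i\mu_ic_i+\sum_j\nu_j\sigma_j\Big)\le Ch^{-1}Q(y(t,s)).$$

By the choice of $y(t,s)$, this proves the inequality in (P2) at every point. Truncating the functions in $\Theta$ at $\pm\sup|e|$ makes them bounded and preserves the inequality.

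The last assertion follows from $\sum_i\mu_iDc_i=o(\rho(t))$ and $\sum_i\mu_ic_i\le C\rho(t)$. □

Consider now an arbitrary system. For a bounded definable function $\theta$, a number $a\in[0,1]$, and large $t$, define

$$Z=t^a(e-\theta(t)),\qquad U=t^au,\qquad P=aZ+t^{a+1}(q-\theta'(t)). \tag{13}$$

Thus $Z$ is the height above $\theta$ at scale $t^{-a}$, and $P$ is the rate, per unit of $\log t$, at which time alone changes $Z$. Along a definable curve, (P1) becomes

$$DZ+\beta P+t^a\sum_i\mu_iDc_i=o(U),\qquad\beta=-Dt/t. \tag{14}$$

By (O2), $\beta$ is bounded. It is nonnegative if $1/t$ is nondecreasing in $s$.

**Lemma 5.** Let $y_n\in Y$ satisfy $t\to\infty$ and $c\to0$. There are $\eta>0$ and $\vartheta\in(\frac12,1)$ such that, at $y_n$ for all large $n$,

$$P^+\le t^{-\eta}(1+Z^2+U), \tag{15}$$

$$(Z^+)^{\vartheta}\le U+\sqrt{P^-}\qquad\text{provided that }Z(y_n)\to0. \tag{16}$$

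Moreover, $\liminf_n\,(U+P^-)/|Z|>0$ in each of the following cases:

- (a) $Z>0$ and $Z\to0$;
- (b) $Z\to-\infty$;
- (c) $Z$ has a finite nonzero limit, and $t^a\operatorname{dist}(e,\Theta(t))\ge\kappa$ for some $\kappa>0$.

*Proof.* For (15), apply Lemma 3 with $p=1/t$ and $G=P^+/(1+Z^2+U)$. On an admissible curve, $\beta=1$ and $Dc_i\ge0$, so (14) gives $P\le|DZ|+o(U)$. By (O2), $DZ=o(1+Z^2)$, whether or not $Z$ is bounded. Hence $G\to0$.

For (16), apply Lemma 3 on $\{Z>0\}$ with $p=Z$, with $(c,1/t)$ in place of $c$, and with $G=Z/(U+\sqrt{P^-})$. On an admissible curve $DZ=Z$, and (14) gives $Z\le CP^-+o(U)$. Where $Z\le2CP^-$ we have $G\le\sqrt{2CZ}$, and elsewhere $Z=o(U)$. Thus $G\to0$. Lemma 3 gives (16) with some $\vartheta<1$, which may be increased.

Suppose that the last assertion fails. By (O1), there is a definable curve along which $t\to\infty$, $c\to0$, $U+P^-=o(|Z|)$, and the condition of the given case holds. By (O2), there is $p_0>0$ with $Dc_i\ge p_0c_i$ for all $i$. So (14) gives

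$$DZ+p_0t^a\sum_i\mu_ic_i\le o(|Z|).$$

In cases (a) and (b), (O2) gives $DZ\ge p_1|Z|$ for some $p_1>0$, a contradiction. In case (c), $DZ\to0$. Then both $U$ and $t^a\sum_i\mu_ic_i$ tend to zero, which contradicts (P2). □

### 4.4 Finite length

In the next two lemmas, $\{y_n\}$ is a sequence in a system, and the subscript $n$ denotes evaluation at $y_n$. We assume that $t_{n+1}=t_n+L$, that $c(y_n)\to0$, and that for some numbers $H_n\ge0$,

$$e_{n+1}\le e_n+Lq_n-h_nH_n+Ct_n^{-2-\delta},\qquad h_n=L/t_n. \tag{17}$$

**Lemma 6.** Let $b\in[0,1]$, and suppose that $H_n\ge u_n-Ct_n^{-b}$. Then there is a bounded definable $\theta$ with $e_n-\theta(t_n)=o(t_n^{-b})$.

*Proof.* **Step 1: A recursion.** Let $\theta$ be bounded and definable, let $a\in[0,b]$, and suppose that

$$Z_n=O(t_n^{\epsilon})\quad\text{for every }\epsilon>0. \tag{18}$$

Subtract $\theta(t_{n+1})=\theta(t_n)+L\theta'(t_n)+O(t_n^{-2-\eta})$ from (17), and multiply by $t_{n+1}^a=t_n^a(1+h_n)^a$. This gives

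$$Z_{n+1}\le(1+h_n)^a\big[(1-ah_n)Z_n+h_n(P_n-t_n^aH_n)\big]+Ct_n^{-1-\eta}.$$

We have $(1+h_n)^a(1-ah_n)=1+O(h_n^2)$ and $U_n\le t_n^aH_n+Ct_n^{a-b}$. Hence (15) and (18) imply $P_n^+\le\frac12t_n^aH_n+Ct_n^{-\eta}$, after decreasing $\eta$. For large $n$ it follows that

$$Z_{n+1}\le Z_n-\tfrac12h_n\big(t_n^aH_n+P_n^-\big)+Ct_n^{-1-\eta}. \tag{19}$$

The error is summable, so $Z_n$ has a limit $Z_\infty\in[-\infty,\infty)$.

If $Z_\infty=-\infty$, then Lemma 5(b) and (19) give $|Z_{n+1}|\ge(1+\kappa h_n)|Z_n|$ for large $n$. So $|Z_n|$ grows at least like a positive power of $t_n$, contrary to (18). Thus $Z_\infty$ is finite.

**Step 2: A zero limit improves the exponent.** If $a<b$, then (19) implies

$$Z_{n+1}\le Z_n-\tfrac12h_n(U_n+P_n^-)+Ct_n^{-1-\eta}. \tag{20}$$

Suppose also that $Z_\infty=0$. Summing (20) from $n$ to infinity gives $Z_n\ge-Ct_n^{-\eta}$. Lemma 5(a), applied to the indices with $Z_n>0$, gives

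$$Z_{n+1}^+\le(1-\kappa h_n)Z_n^++Ct_n^{-1-\eta}$$

for all large $n$. Hence $Z_n=O(t_n^{-\eta'})$ for any $0<\eta'<\min\{\kappa,\eta\}$.

**Step 3: The exponent $b$ is reached.** For $\theta\in\Theta$, let

$$a(\theta)=\sup\{a\in[0,b]:\ e_n-\theta(t_n)=O(t_n^{-a})\}.$$

With $a=a(\theta)$, condition (18) holds, so $Z_\infty$ is finite. If $a(\theta)<b$, then $Z_\infty\ne0$ by Step 2.

Assume that $a(\theta)<b$ for all $\theta\in\Theta$, and choose $\theta$ with the largest value $a=a(\theta)$. Then $t_n^a\operatorname{dist}(e_n,\Theta(t_n))$ is bounded away from zero for large $n$. Lemma 5(c) gives $U_n+P_n^-\ge\kappa$. Since $\sum h_n=\infty$, (20) forces $Z_n\to-\infty$, a contradiction.

So $a(\theta)=b$ for some $\theta\in\Theta$, and the function $\theta(t)+Z_\infty t^{-b}$ has the required property. □

**Lemma 7.** If $H_n\ge\kappa t_nu_n^2$, then $\sum_{l\ge n}u_l=O((\log t_n)^{-\varsigma})$ for some $\varsigma>0$.

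*Proof.* Since $\kappa tu^2\ge u-1/(4\kappa t)$, Lemma 6 applies with $b=1$. Use the resulting $\theta$ and $a=1$ in (13). Then $Z_n\to0$, and (19) holds with $t_nH_n\ge\kappa U_n^2$. With $\eta$ as in (19), put

$$V_n=Z_n+At_n^{-\eta},\qquad S_n=U_n+\sqrt{P_n^-}+t_n^{-\eta/2}.$$

For a sufficiently large constant $A$, (19) gives $V_{n+1}\le V_n-\kappa h_nS_n^2$. Thus $V_n$ decreases strictly to zero. By (16), $V_n^\vartheta\le CS_n$. Concavity now gives

$$V_n^{1-\vartheta}-V_{n+1}^{1-\vartheta}\ge(1-\vartheta)V_n^{-\vartheta}(V_n-V_{n+1})\ge\kappa h_nS_n\ge\kappa Lu_n.$$

Therefore $\sum_{l\ge n}u_l\le CV_n^{1-\vartheta}$.

Finally, $V_n-V_{n+1}\ge\kappa h_nV_n^{2\vartheta}$. By convexity, $V_{n+1}^{1-2\vartheta}-V_n^{1-2\vartheta}\ge\kappa h_n$. Summation gives $V_n=O((\log t_n)^{-1/(2\vartheta-1)})$. □

**Theorem 1.** Under (A1)–(A3), the sequence generated by VPSQP satisfies

$$\sum_k\sqrt{\Delta_k}<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty.$$

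It converges to a point $x^*$, and $\|x_k-x^*\|=O((\log k)^{-\varsigma})$ for some $\varsigma>0$.

*Proof.* Let $k$ run through the large multiples of $L$. For every shift $\ell$, Lemma 2 provides points of $Y_\ell$ with $x=x_k$, $t=k$, and $e=e_k$. They satisfy (17) with $H=\kappa ku_k^2/L$. We use this for two kinds of shifts.

First fix $i$. Choose $\ell_i=0$ and the other $\ell_j$ so negative that $\varphi=f_i$ on $K$. Use the second system in Lemma 4, which has no gaps. Since $\alpha\le1$,

$$H\ge u_k-C/k\ge(u_k+\rho_k)-Ck^{-\alpha}.$$

Lemma 6 with $b=\alpha$ gives a bounded definable $\theta_i$ such that $e_k=\theta_i(k)+o(k^{-\alpha})$. Both $q(x_k,k)$ and $\theta_i(k+L)-\theta_i(k)$ are $o(1/k)$. So the second inequality in (11) gives $u_k^2=o(k^{-\alpha})$, and the first then gives

$$\rho_kf_i(x_k)+v(x_k)=\theta_i(k)+o(\rho_k).$$

Subtracting the relation for $i=1$ cancels the common term $v$:

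$$f_i(x_k)-f_1(x_k)=\frac{\theta_i(k)-\theta_1(k)}{\rho(k)}+o(1).$$

The quotient is definable and the left side is bounded. Hence both sides have a finite limit $\ell_i^*$.

Now take the shift $\ell=\ell^*$. Then every gap $c_i(x_k)$ tends to zero along the multiples of $L$. Lemma 7 therefore applies to the first system in Lemma 4, and it bounds the tails of $\sum u_k$ over these indices. By (8), $u_{k+j}\le Cu_k$ for $0\le j<L$. Thus, over all indices,

$$\sum_{l\ge k}u_l=O((\log k)^{-\varsigma}). \tag{21}$$

The conclusions follow from (8). □

**Theorem 2.** Under (A1)–(A3), the limit $x^*$ has the following properties.

1. If $x^*$ is feasible, it is an approximate KKT point. More precisely, there are indices $k_l\in[l,2l]$ and multipliers such that $\|R(x_{k_l},\lambda^{k_l},\pi^{k_l})\|=o(l^{\alpha-1})$.
2. If $x^*$ is feasible and MFCQ holds at $x^*$, it is strongly critical.
3. If $x^*$ is infeasible and $\rho_k\to0$, it is stationary for $v$.

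*Proof.* Let $k_l$ minimize $u_k$ over $[l,2l]$. By (21), $u_{k_l}=o(1/l)$. Put $\pi_j^k=\nu_j^k/\rho_k$. If $\sigma_j(x^*)>0$, then (5) gives $\nu_j^k\le Cu_k^2$ for large $k$. Since $\xi=-B_kd_k$, we get

$$\|R(x_k,\lambda^k,\pi^k)\|\le Cu_k/\rho_k,$$

which proves the first claim.

Under MFCQ, the inner product of $R$ with the MFCQ direction shows that $\pi_j^{k_l}$ is bounded for $j\in\mathcal A(x^*)$. Passing to a convergent subsequence proves the second claim.

In the third case, $\sigma_0(x^*)>0$. Every cluster point $\nu^*$ of $\{\nu^k\}$ is therefore supported on $\mathcal A(x^*)$. As $\xi\to0$ and $\rho_k\to0$, it satisfies $\sum_j\nu_j^*\nabla g_j(x^*)=0$. □

**Remark 2.** Theorem 1 also covers smooth penalties. Let $\Pi$ satisfy (A1), for example $\Pi=\sum_j(g_j^+)^2$. Consider a bounded run of steepest common descent for the functions $\rho_kf_i+\Pi$, with the line search (6) and $\Delta_k=\frac12\|d_k\|^2$. This is a run of VPSQP with $B_k=I$ and the single constraint function $\Pi+M$, for a large constant $M$. Under (A3), it therefore has finite length.

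## 5 Counterexamples

The first example shows that the term $v$ must be common to all the functions.

**Example 1.** On $\mathbb R^2$, with $\rho_k=1/k$, consider

$$E^\pm_k(y,z)=(2yz\pm z)+\rho_k\big(-\tfrac32y^2\mp y\big).$$

Their gradients are $G\pm J_k$, where $G=(2z-3y/k,\ 2y)$ and $J_k=(-1/k,\ 1)$. Put $w=kz$. If $|y|,|w|\le\frac18$, then $|G^TJ_k|\le\|J_k\|^2$. In that case the steepest common descent direction is the projection of $-G$ onto $J_k^\perp$:

$$d=\frac{y-2w}{k(1+k^{-2})}\,\Big(1,\frac1k\Big).$$

A unit step changes each $E^\pm_k$ by $-\|d\|^2+d_1^2/(2k)\le-\frac12\|d\|^2$, so it passes even the monotone test. The vector $X_k=(y_k,kz_k)^T$ then obeys the linear recursion

$$X_{k+1}=\Big(I+\frac1kA+O(k^{-2})\Big)X_k,\qquad A=\begin{pmatrix}1&-2\\1&-1\end{pmatrix},\qquad A^2=-I.$$

The matrices $e^{sA}=I\cos s+A\sin s$ are bounded. Hence $\tilde X_k=e^{-A\log k}X_k$ satisfies $\tilde X_{k+1}=(I+O(k^{-2}))\tilde X_k$.

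Start at a large index with any sufficiently small nonzero $X$. The bounds $|y|,|w|\le\frac18$ then persist, and $\tilde X_k$ has a nonzero limit. Therefore

$$y_k=a_0\cos(\log k+\phi_0)+o(1),\qquad a_0>0.$$

The iterates are bounded and do not converge.

The second example shows that the definable schedule in (A3) cannot be replaced by an arbitrary monotone one, even for $m=1$.

**Example 2.** On $\mathbb R^3$, with variables $(s,p,z)$ and $B_k=I$, take

$$f=-\tfrac16p^6-\tfrac54szp^5,\qquad g=\tfrac17p^7+\tfrac14(z^2-p^4)^2+szp^6.$$

Put $w=z/p^2$, $a=\rho/p$, and $b=1-\frac54a$. Consider the region $|s|\le1.01$, $|w|\le2$, $0.09\le a\le1.05$, with $\rho$ small.

In this region $g=p^7/7+O(p^8)$, the gradients of $g$ and $g+\rho f$ are $O(p^6)$, and their Hessians are $O(p^4)$. So (4) gives $d=-\nabla(g+\rho f)$, and the unit step is accepted. While $\rho$ is fixed, one step changes $s$, $w$, and $a$, respectively, by

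$$-p^8wb,\qquad-p^4\big(w^3-w+sb+O(\rho)\big),\qquad ap^5\big(1-a+O(\rho)\big).$$

These increments point inward near $w=\pm2$ and near both bounds on $a$.

Begin a stage with $s\in[1,1.001]$, $a\in[0.095,0.105]$, and $|w|\le2$, and keep $\rho$ fixed.

1. While $a\le0.2$ and $s\ge0.99$, we have $sb>0.7$. Also $w^3-w>-0.39$ for $w\ge-\frac12$. Thus $w\le-\frac12$ after $O(\rho^{-4})$ steps, during which $a$ and $s$ change by $O(\rho)$.
2. After $O(\rho^{-5})$ steps, $a$ enters $[0.95,1.05]$ and stays there. Up to then, $s$ has changed by $O(\rho^3)$. The bound $w\le-\frac12$ persists, because $w^3-w=\frac38$ at $w=-\frac12$ and $sb\ge-0.32$.
3. From then on, $b\in[-0.3125,-0.1875]$. Hence $|sb|\le0.32$, the bound on $w$ still persists, and $wb\ge0.09$. So $s$ decreases until it first reaches $[-1.001,-1]$. This takes at least a constant multiple of $\rho^{-8}$ steps.

Now divide $\rho$ by $10$. By the symmetry $(s,z)\mapsto(-s,-z)$, the next stage returns $s$ to $[1,1.001]$. Repeating the construction gives a nonincreasing sequence $\rho_k\to0$ with $\sum\rho_k=\infty$, for which the iterates are bounded and do not converge.

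## 6 Conclusion

For tame constrained MOPs, bounded iterates of the nonmonotone method VPSQP converge to a single point under (A1)–(A3). This includes penalty parameters that vanish like $k^{-\alpha}$ with $0<\alpha\le1$, and it needs no constraint qualification. The examples show that neither the common penalty term nor the regularity of the schedule can simply be dropped. The theorem concerns subproblem (4) and prescribed schedules, so it does not cover the subproblem and adaptive update of [17]. It remains open which adaptive rules preserve convergence when they reduce the parameter infinitely often, and whether each objective may be given its own power-law parameter.
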